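# A pruned greedy algorithm and the approximation threshold for minimum-cost label selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how cheaply part of a pool of $n$ points can be labeled so that the rest can be predicted within a prescribed worst-case error bound. The smoothness of a labeling is measured by a graph cut or by any other symmetric submodular function. Guillory and Bilmes (UAI, 2011) approximated the smallest query set within a logarithmic factor and left open whether a constant factor is possible. Assuming $\mathrm P\ne\mathrm{NP}$, we show that the answer is no if the bound must be met exactly, and yes if it may be exceeded by a factor $1+\epsilon$. The best factor attainable in polynomial time is then $\ln(1/\epsilon)\pm O(\ln\ln(1/\epsilon))$, independently of $n$. Our algorithm is deterministic and allows arbitrary labeling costs. The matching lower bound holds already for unweighted graphs with unit costs.

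## 1 Introduction

When annotation is expensive, a common practice is to buy a few labels and propagate them along a similarity graph. The accuracy of the result depends on where the labels are placed. A large cluster that is weakly attached to the rest of the graph and contains no label can be misclassified in its entirety. The choice of labels can be posed in two ways:

- **Fixed budget:** the number of labels is given, and the error bound is to be made as small as possible.
- **Fixed target:** the error bound is given, and the cost of the labels is to be made as small as possible.

Our subject is the fixed-target problem. We work in the model of Guillory and Bilmes [9, 10]. A binary labeling of a pool $V$ is identified with its positive class $Y\subseteq V$, and a set function $\Gamma(Y)$ measures how irregular it is.

**Assumption 1.** The function $\Gamma:2^V\to\mathbb Q_{\ge0}$ has $\Gamma(\emptyset)=0$ and satisfies, for all $A,B\subseteq V$:

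1. **Symmetry:** $\Gamma(A)=\Gamma(V\setminus A)$.
2. **Submodularity:** $\Gamma(A)+\Gamma(B)\ge\Gamma(A\cap B)+\Gamma(A\cup B)$.

The main examples are the cut functions of weighted graphs and hypergraphs.

**Definition 1.1 (Label selection problem).** Each point $v$ has a mass $m(v)\ge0$ and a labeling cost $c(v)>0$. Given $\alpha>0$ and $\beta\ge0$, a set $L\subseteq V$ is *$(\alpha,\beta)$-sufficient* if

$$m(C)\le\alpha\Gamma(C)+2\beta\qquad\text{for all }C\subseteq V\setminus L.$$

The least cost of such a set is denoted by $\mathrm{OPT}(\alpha,\beta)$. An *$(r,\epsilon)$-approximation* is an algorithm that returns a $((1+\epsilon)\alpha,(1+\epsilon)\beta)$-sufficient set of cost at most $r\cdot\mathrm{OPT}(\alpha,\beta)$.

The problem of [10] has unit masses, unit costs and $\beta=0$. Sufficiency then reads $\Psi(L)\ge1/\alpha$, where

$$\Psi(L):=\min_{\emptyset\ne C\subseteq V\setminus L}\frac{\Gamma(C)}{|C|}.$$

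Guillory and Bilmes [10] cast this problem as submodular cover. Wolsey's greedy algorithm [18] then gives a logarithmic $r$ with $\epsilon=0$. The first of their open problems [10, Section 6] is whether a constant factor is possible, for this problem or for its fixed-budget counterpart.

Cesa-Bianchi et al. [3] obtained constant $r$ and constant $\epsilon$ on unweighted trees. On general graphs, Cohen-Addad, Lattanzi and Meierhans [5] match the best $k$ labels using $O(k\log n)$ labels. John, Meierhans and Probst Gutenberg [11] use only $k$ labels but lose a factor $\widetilde O(\log^{1.5}n)$ in the error bound. A guarantee of the latter type was proved earlier by Andreev et al. [1] for the equivalent simultaneous source location problem.

In each of these results for general graphs, either $r$ or $\epsilon$ grows with $n$. Stopping the usual greedy algorithm early does not remove this dependence. After $k\ln(1/\epsilon)$ steps it certifies only $m(C)\le\alpha\Gamma(C)+\epsilon\,m(V)$. This says nothing about small clusters, and $\Psi(L)$ may still be zero. Can $r$ be independent of $n$ when $\epsilon$ is arbitrarily small? If so, how must it depend on $\epsilon$?

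### 1.1 Our contributions

- **An exact meaning for the objective (Propositions 2.1 and 2.2):** $\mathrm{OPT}(\alpha,\beta)$ is the least cost at which a learner with deterministic, possibly adaptive, queries can guarantee expected error at most $\alpha\Gamma(Y)+\beta$ for every $Y$.
- **A factor independent of $n$ (Algorithm 1, Theorem 3.4):** For every $\epsilon>0$ we give a polynomial-time $(R_\epsilon,\epsilon)$-approximation, where $R_\epsilon=\ln(1/\epsilon)+\ln\ln(1/\epsilon)+O(1)$ as $\epsilon\to0$. It applies to all masses, all costs and all $\Gamma$ satisfying Assumption 1.
- **Matching hardness (Theorem 4.1):** On unweighted graphs, the factor $\ln(1/\epsilon)-O(\ln\ln(1/\epsilon))$ is unattainable unless $\mathrm P=\mathrm{NP}$. For $\epsilon=0$, a factor of order $\log n$ is unavoidable, so the logarithmic guarantees of [5, 10] have the optimal order.

### 1.2 Notation

We write $n=|V|$, $[k]=\{1,\dots,k\}$ and $[x]_+=\max\{x,0\}$. Masses and costs extend additively to sets, and $\triangle$ denotes symmetric difference. All input numbers are rational. The function $\Gamma$ is given by an oracle whose values have polynomial encoding length. By convention, $\Psi(V)=\infty$.

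### 1.3 Organization of the paper

Section 2 relates Definition 1.1 to prediction error. Section 3 presents the algorithm and its guarantee, and Section 4 gives the lower bounds. The proofs are collected in the appendices.

## 2 Label selection and worst-case prediction error

A *learner* chooses each query as a deterministic function of the answers received so far. It then outputs a possibly random prediction $\widehat Y$. We are interested in the guarantee

$$\mathbb E\,m(\widehat Y\triangle Y)\le\alpha\Gamma(Y)+\beta\qquad\text{for all }Y\subseteq V.\tag{2.1}$$

The following two propositions are proved in Appendix B.

**Proposition 2.1.** *If a learner satisfies (2.1), then the set it queries when $Y=\emptyset$ is $(\alpha,\beta)$-sufficient.*

**Proposition 2.2.** *If $L$ is $(\alpha,\beta)$-sufficient, then there is a learner that queries exactly $L$ and satisfies (2.1). Its prediction probabilities can be computed in polynomial time.*

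**Remark 2.3.** The optimal worst-case labeling cost for (2.1) is therefore exactly $\mathrm{OPT}(\alpha,\beta)$. For $\beta=0$, the deterministic predictor of [9, 10] has error at most $2\Gamma(Y)/\Psi(L)$, and randomized prediction removes the factor 2. Thus an $(r,\epsilon)$-approximation yields a learner whose error bound is within $1+\epsilon$ of the target. It pays at most $r$ times the cost of the best adaptive learner that meets the target.

## 3 Label selection via greedy steps and pruning

The algorithm compares two versions of the target. The original version decides which point to label, and the relaxed version decides which part of the pool still needs attention. Proofs for this section appear in Appendix C.

### 3.1 Covering formulation

Define

$$\varphi(C):=m(C)-\bigl(\alpha\Gamma(C)+2\beta\bigr),\qquad \varphi_\epsilon(C):=m(C)-(1+\epsilon)\bigl(\alpha\Gamma(C)+2\beta\bigr).$$

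Both functions are supermodular. The *deficiency* of a set $D$, and the *gain* of a point $v$ with respect to $D$, are

$$h(D):=\Bigl[\max_{C\subseteq D}\varphi(C)\Bigr]_+,\qquad \Delta(v\mid D):=h(D)-h(D\setminus\{v\}).$$

A set $L$ is $(\alpha,\beta)$-sufficient if and only if $h(V\setminus L)=0$. For $\beta=0$, the next property is the basis of the algorithm in [10].

**Proposition 3.1.** *If $D\subseteq W$, then $h(D)\le h(W)$ and $0\le\Delta(v\mid D)\le\Delta(v\mid W)$ for every $v$.*

### 3.2 Pruning

**Discarding points.** Any violation of the relaxed target can be moved inside a maximizer of $\varphi_\epsilon$. Points outside the maximizer can therefore be dropped without being labeled.

**Proposition 3.2.** *If $D'$ maximizes $\varphi_\epsilon$ over the subsets of $D$, then $\varphi_\epsilon(C\cap D')\ge\varphi_\epsilon(C)$ for all $C\subseteq D$.*

**The surviving set.** Put $\rho:=\epsilon/(2+\epsilon)$. If a set violates the relaxed target, its own deficiency is at least a $\rho$ fraction of what labeling all of it would gain in the whole pool. This is the only step in the analysis of the algorithm that uses symmetry.

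**Proposition 3.3.** *If $\varphi_\epsilon(D)>0$, then $h(D)>0$ and*

$$h(D)\ge\rho\,\bigl(h(V)-h(V\setminus D)\bigr).$$

### 3.3 Algorithm and complexity

> **Algorithm 1** (`Pruned-Greedy`)
>
> **Input:** $\Gamma$, masses $m$, costs $c$, target $(\alpha,\beta)$, tolerance $\epsilon>0$.
>
> **Output:** query set $L$.
>
> 1. Set $L\gets\emptyset$ and $D\gets V$.
> 2. Replace $D$ by any maximizer of $\varphi_\epsilon$ over the subsets of $D$.
> 3. If $\varphi_\epsilon(D)\le0$, return $L$.
> 4. Choose $v\in D$ maximizing $\Delta(v\mid D)/c(v)$.
> 5. Set $L\gets L\cup\{v\}$ and $D\gets D\setminus\{v\}$, and go to line 2.

Since $\varphi_\epsilon(\emptyset)\le0$, the set $D$ is nonempty in line 4. Each selection removes a point from $D$, so there are at most $n$ selections. Line 2 and each evaluation of $h$ require one submodular minimization. The algorithm thus performs $O(n^2)$ minimizations and runs in polynomial time [8]. For graphs and hypergraphs, each minimization is a minimum $s$–$t$ cut computation.

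### 3.4 Performance guarantee

Let $R_\epsilon$ be the unique solution $R>1$ of

$$R-1-\ln R=\ln\Bigl(1+\frac2\epsilon\Bigr).\tag{3.1}$$

**Theorem 3.4.** *Under Assumption 1, Algorithm 1 returns a $((1+\epsilon)\alpha,(1+\epsilon)\beta)$-sufficient set $L$ with*

$$c(L)\le R_\epsilon\cdot\mathrm{OPT}(\alpha,\beta).$$

*With $\ell=\ln(1+2/\epsilon)$, we have $R_\epsilon\le\min\{1+\sqrt{2\ell}+\ell,\ \ell+\ln(1+\ell)+2\}$.*

For example, $R_1<3.29$, $R_{0.1}<5.81$ and $R_{0.01}<8.44$. The next corollary states the result in the form used in [5].

**Corollary 3.5.** *Suppose that masses and costs equal one and that $\Gamma$ is integer-valued. Given $1\le k<n$ and an integer $k'\ge R_\epsilon k$, one can find in polynomial time a set $L$ with $|L|\le k'$ and*

$$\Psi(L)\ge\frac1{1+\epsilon}\max_{|L^*|\le k}\Psi(L^*).$$

**Remark 3.6.** Symmetry cannot be dropped. Given a set system, draw an arc from each element to every set containing it, and let $\Gamma(C)$ count the arcs leaving $C$. Give mass one to elements and mass zero to sets. For every $\alpha\ge1$, a set $L$ is $(\alpha,0)$-sufficient exactly when each element belongs to $L$ or to a set in $L$. With directed cuts, the problem therefore contains set cover for every value of $\epsilon$.

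## 4 Lower bounds for label selection

The dependence on $\epsilon$ in Theorem 3.4 is optimal, including its leading constant. Proofs for this section appear in Appendix D.

**Theorem 4.1.** *Assume $\mathrm P\ne\mathrm{NP}$. There are absolute constants $K_0,\epsilon_0,\kappa_0>0$ for which the following statements hold, even with unit masses, unit costs, $\alpha=1$ and $\beta=0$.*

*(a) For each fixed $\epsilon\in(0,\epsilon_0)$, there is no polynomial-time $\bigl(\ln\frac1\epsilon-K_0\ln\ln\frac1\epsilon,\ \epsilon\bigr)$-approximation on simple unweighted graphs.*

*(b) There is no polynomial-time $(\kappa_0\ln n,\,0)$-approximation on simple unweighted graphs, even for all sufficiently large $n$.*

*(c) For fixed $\epsilon>0$ and $1\le r<\ln(1+1/\epsilon)$, there is no polynomial-time $(r,\epsilon)$-approximation on unweighted hypergraphs.*

**From set systems to graphs.** We say that a set system has *frequency at most $d$* if every set is nonempty and every element lies in between $1$ and $d$ sets.

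**Proposition 4.2.** *From a set system with $N$ elements and frequency at most $d$, one can construct in time polynomial in $N$ and $d$ a simple unweighted graph with the following properties.*

*(a) A cover by $k$ sets gives a $(1,0)$-sufficient set of size $k+d$.*

*(b) For any $\epsilon\ge0$, a $(1+\epsilon,0)$-sufficient set $L$ gives, in polynomial time, at most $|L|$ sets that leave at most $2\epsilon dN$ elements uncovered.*

**Coverage with small frequency.** Part (b) loses a factor $d$. To retain the leading constant, we need hard coverage instances whose frequency is polylogarithmic in $1/\epsilon$.

**Proposition 4.3.** *There is an absolute integer constant $K$ with the following property. Fix integers $q\ge2$ and $k_0$ and a real number $\gamma\in[1,q]$, and put*

$$u(\gamma,q):=\Bigl(1-\frac1q\Bigr)\exp\Bigl(-\frac{\gamma q^2}{(q-1)^2}\Bigr).$$

*Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm, given $k\ge k_0$ and a set system of frequency at most $q^K$, distinguishes the following cases.*

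- *Yes: some $k$ sets cover all elements.*
- *No: every family of at most $\gamma k$ sets leaves at least a $u(\gamma,q)$ fraction of the elements uncovered.*

The construction behind Proposition 4.3 follows Lund and Yannakakis [13], Feige [7] and Moshkovitz [14]. The parameter accounting is in the spirit of Trevisan [17]. We give a proof because we need the frequency and the uncovered fraction together. Logarithmic hardness is also known for the related density deletion problem [4].

## 5 Conclusions

We determined the approximability of fixed-target label selection. Meeting the target exactly forces a logarithmic factor in cost. With tolerance $\epsilon$, the best factor is $(1+o(1))\ln(1/\epsilon)$ as $\epsilon\to0$, both for unweighted graphs and for general symmetric submodular functions with costs.

Our upper and lower bounds still differ by an additive $O(\ln\ln(1/\epsilon))$. We have not treated budgets that may never be exceeded, or learners that randomize their queries.

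## Appendix A. Supporting lemmas

**Lemma A.1.** *Under Assumption 1, $\Gamma(A\setminus B)\le\Gamma(A)+\Gamma(B)$.*

*Proof.* By submodularity and nonnegativity, $\Gamma(A\cap(V\setminus B))\le\Gamma(A)+\Gamma(V\setminus B)$. Now apply symmetry. ∎

**Lemma A.2 (Lovász [12]).** *If $\Gamma$ is submodular and $\Gamma(\emptyset)=0$, then $x\mapsto\int_0^1\Gamma(\{v:x_v>t\})\,dt$ is convex on $[0,1]^V$.*

A *Label Cover* instance consists of a simple biregular bipartite graph $(A,B,E)$, alphabets $\Sigma_A,\Sigma_B$, and maps $\pi_e:\Sigma_A\to\Sigma_B$ for $e\in E$. Labels $x_a\in\Sigma_A$ and $y_b\in\Sigma_B$ satisfy the edge $e=(a,b)$ if $\pi_e(x_a)=y_b$.

**Lemma A.3 (PCP theorem and parallel repetition [2, 15], in the regular form of [7]).** *There is an absolute constant $\kappa$ such that the following is NP-hard for every fixed $\sigma\in(0,1/2]$. Given a Label Cover instance with alphabets of size at most $\sigma^{-\kappa}$, decide whether some labeling satisfies all edges or every labeling satisfies at most a $\sigma$ fraction of them.*

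**Lemma A.4 ([6, 16]).** *For some absolute $\kappa_1>0$, it is NP-hard to approximate set cover within $\kappa_1\ln M$ on instances of size $M$.*

## Appendix B. Proofs of Section 2

### B.1 Proof of Proposition 2.1

Let $L$ be the set queried when $Y=\emptyset$, and let $C\subseteq V\setminus L$. The labelings $\emptyset$ and $C$ produce the same queries and answers, and hence the same distribution of $\widehat Y$. By the triangle inequality and (2.1),

$$m(C)\le\mathbb E\,m(\widehat Y\triangle\emptyset)+\mathbb E\,m(\widehat Y\triangle C)\le\alpha\Gamma(C)+2\beta.\qquad∎$$

### B.2 Proof of Proposition 2.2

Fix the answers on $L$, and let $\mathcal Y$ be the family of labelings consistent with them. If each $v$ is predicted positive with probability $p_v$, the expected error on $Y$ is

$$\mathrm{err}(p,Y)=\sum_{v\in Y}m(v)(1-p_v)+\sum_{v\notin Y}m(v)p_v.$$

We need $p\in[0,1]^V$ with $\mathrm{err}(p,Y)\le\alpha\Gamma(Y)+\beta$ for all $Y\in\mathcal Y$. By the minimax theorem, it suffices to achieve this in expectation against each distribution on $\mathcal Y$.

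Fix such a distribution, and put $x_v=\Pr(v\in Y)$ and $Y_t=\{v:x_v>t\}$. The best response has expected error

$$\sum_v m(v)\min\{x_v,1-x_v\}=\int_0^{1/2}m(Y_t\setminus Y_{1-t})\,dt.$$

Since $x_v\in\{0,1\}$ on $L$, the set $Y_t\setminus Y_{1-t}$ avoids $L$ for $0<t<1/2$. By sufficiency and Lemma A.1, the integral is at most

$$\int_0^{1/2}\bigl(\alpha\Gamma(Y_t)+\alpha\Gamma(Y_{1-t})+2\beta\bigr)dt=\alpha\int_0^1\Gamma(Y_t)\,dt+\beta\le\alpha\,\mathbb E\,\Gamma(Y)+\beta.$$

The last step uses Lemma A.2 and Jensen's inequality.

The feasible vectors $p$ therefore form a nonempty rational polytope. Separation over this polytope amounts to minimizing the submodular function $\alpha\Gamma(Y)-\mathrm{err}(p,Y)$ over $\mathcal Y$. Hence the ellipsoid method finds a feasible $p$ in polynomial time [8]. ∎

## Appendix C. Proofs of Section 3

### C.1 Proof of Proposition 3.1

Let $f(D)=\max_{C\subseteq D}\varphi(C)$. Both $f$ and $h=[f]_+$ are nondecreasing. If $C_1$ and $C_2$ attain $f(D_1)$ and $f(D_2)$, then

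$$f(D_1)+f(D_2)\le\varphi(C_1\cap C_2)+\varphi(C_1\cup C_2)\le f(D_1\cap D_2)+f(D_1\cup D_2).$$

Thus $f$ is supermodular, and $f(D)-f(D\setminus\{v\})$ is nonnegative and nondecreasing in $D$. Finally,

$$\Delta(v\mid D)=\min\bigl\{f(D)-f(D\setminus\{v\}),\ h(D)\bigr\}$$

is a minimum of two nonnegative nondecreasing functions of $D$. ∎

### C.2 Proof of Proposition 3.2

Supermodularity gives

$$\varphi_\epsilon(C\cap D')\ge\varphi_\epsilon(C)+\bigl(\varphi_\epsilon(D')-\varphi_\epsilon(C\cup D')\bigr).$$

The term in parentheses is nonnegative because $C\cup D'\subseteq D$. ∎

### C.3 Proof of Proposition 3.3

Put $z=\alpha\Gamma(D)+2\beta\ge0$. The hypothesis says that $m(D)>(1+\epsilon)z$. Since $(1+\rho)/(1-\rho)=1+\epsilon$, we obtain

$$h(D)\ge m(D)-z>\rho\,(m(D)+z)\ge0.$$

By Lemma A.1, every $C\subseteq V$ satisfies

$$\varphi(C\setminus D)\ge\varphi(C)-m(D)-\alpha\Gamma(D).$$

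Maximizing over $C$ and taking positive parts gives $h(V)-h(V\setminus D)\le m(D)+z$. The claim follows from these two bounds. ∎

### C.4 Proof of Theorem 3.4

**Proof sketch.** We divide the initial deficiency into shares $w_i$, one for each point of an optimal solution. The usual greedy analysis charges a point at every scale of the gain below its share, which produces the factor $\log n$. Proposition 3.3 lets us subtract a multiple of $\rho w_i$ from the charge. The point then pays nothing once the gain per unit cost falls below $\rho/R_\epsilon$ times its share per unit cost.

Let $L^*=\{s_1,\dots,s_k\}$ be an optimal $(\alpha,\beta)$-sufficient set. Write $L_i^*=\{s_1,\dots,s_i\}$, with $L_0^*=\emptyset$, and put

$$c_i=c(s_i),\qquad w_i=\Delta(s_i\mid V\setminus L^*_{i-1}).$$

**Lemma C.1.** *Suppose $\varphi_\epsilon(D)>0$. Let $J=\{i:s_i\in D\}$ and $g=\max_{v\in D}\Delta(v\mid D)/c(v)$. Then*

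$$\rho\sum_{i\in J}w_i\ \le\ h(D)\ \le\ \sum_{i\in J}\min\{w_i,\,gc_i\}.$$

*Proof.* We have $h(D\setminus L^*)\le h(V\setminus L^*)=0$. Removing the points of $L^*$ one at a time therefore gives

$$h(D)=\sum_{i\in J}\Delta(s_i\mid D\setminus L^*_{i-1}).$$

By Proposition 3.1, the $i$-th term is at most $w_i$, and also at most $\Delta(s_i\mid D)\le gc_i$. This proves the upper bound.

For the lower bound, Proposition 3.1 gives

$$\sum_{i\in J}w_i\le\sum_{i\in J}\Delta\bigl(s_i\mid V\setminus(L^*_{i-1}\cap D)\bigr)=h(V)-h\bigl(V\setminus(L^*\cap D)\bigr)\le h(V)-h(V\setminus D).$$

By Proposition 3.3, the last expression is at most $h(D)/\rho$. ∎

**Full proof of Theorem 3.4.** Write $R=R_\epsilon$.

**Step 1 (sufficiency).** The algorithm maintains the invariant

$$\varphi_\epsilon(C\cap D)\ge\varphi_\epsilon(C)\qquad\text{for all }C\subseteq V\setminus L.$$

It holds initially because $D=V$. Line 2 preserves it, by Proposition 3.2 applied to $C\cap D$. Line 5 preserves it, because $C\cap D$ does not change when $v\notin C$.

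At termination $D$ has just been chosen as a maximizer. Hence every $C\subseteq V\setminus L$ satisfies $\varphi_\epsilon(C)\le\varphi_\epsilon(C\cap D)\le\varphi_\epsilon(D)\le0$, as required.

**Step 2 (deficiency in terms of the gain).** Let $v_1,\dots,v_T$ be the selected points, and let $D_t$ be the set from which $v_t$ is chosen. Put

$$h_t=h(D_t),\qquad g_t=\Delta(v_t\mid D_t)/c(v_t),\qquad h_{T+1}=0.$$

Proposition 3.3 gives $h_t>0$, so $g_t>0$ by Lemma C.1. Since $h$ is nonnegative and nondecreasing, $h_{t+1}\le h(D_t\setminus\{v_t\})$. Therefore

$$0<c(v_t)\le\frac{h_t-h_{t+1}}{g_t}.\tag{C.1}$$

Write $(R-1)h_t=Rh_t-h_t$. Apply the upper bound of Lemma C.1 to the first term and the lower bound to the second. This yields $h_t\le F(g_t)$, where

$$F(g):=\frac1{R-1}\sum_{i=1}^k\bigl[R\min\{w_i,gc_i\}-\rho w_i\bigr]_+ .$$

The function $F$ is nondecreasing and does not depend on $t$.

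**Step 3 (summing over scales).** Fix $g>0$. If some round has $g_t\le g$, let $t_0$ be the first one. The differences $h_t-h_{t+1}$ are positive, so

$$\sum_{t:\,g_t\le g}(h_t-h_{t+1})\le h_{t_0}\le F(g_{t_0})\le F(g).$$

If there is no such round, the sum is zero and is again at most $F(g)$. Substituting $1/g_t=\int_{g_t}^\infty g^{-2}\,dg$ into (C.1), we obtain

$$c(L)\le\int_0^\infty\frac{F(g)}{g^2}\,dg.$$

Terms of $F$ with $w_i=0$ vanish. For the others, the substitution $x=gc_i/w_i$ shows that the $i$-th term contributes $c_i/(R-1)$ times

$$\int_0^\infty\frac{[R\min\{1,x\}-\rho]_+}{x^2}\,dx=\int_{\rho/R}^1\frac{Rx-\rho}{x^2}\,dx+(R-\rho)=R\ln\frac R\rho.$$

Since $1/\rho=1+2/\epsilon$, equation (3.1) says that $\ln(R/\rho)=R-1$. Thus $c(L)\le R\sum_ic_i=R\cdot\mathrm{OPT}(\alpha,\beta)$.

**Step 4 (size of $R$).** The function $x-1-\ln x$ increases from $0$ to $\infty$ on $[1,\infty)$. At $x=1+\sqrt{2\ell}+\ell\le e^{\sqrt{2\ell}}$, its value is at least $\ell$. Hence $R\le1+\sqrt{2\ell}+\ell\le2(1+\ell)$. Inserting this into $R=1+\ell+\ln R$ gives $R\le\ell+\ln(1+\ell)+2$. ∎

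### C.5 Proof of Corollary 3.5

Let $P=\sum_v\Gamma(\{v\})$, which bounds every value of $\Gamma$. The optimum has the form $i^*/j^*$ with integers $0\le i^*\le P$ and $j^*\in[n]$.

For each $j\in[n]$, call $i\in[P]$ *accepted* if Algorithm 1 with $\alpha=j/i$ and $\beta=0$ returns at most $k'$ points. Declare $0$ accepted, with output $\emptyset$, and declare $P+1$ rejected. Bisection finds an accepted $i$ such that $i+1$ is rejected. This does not require acceptance to be monotone.

When $j=j^*$, Theorem 3.4 shows that every $i\le i^*$ is accepted, so the index found is at least $i^*$. Return the set associated with the largest ratio $i/j$ found. It satisfies $\Psi(L)\ge i/((1+\epsilon)j)$, which proves the claim. ∎

## Appendix D. Proofs of Section 4

### D.1 Proof of Proposition 4.2

Let $d_e$ be the number of sets containing the element $e$. The graph has roots $o_1,\dots,o_d$, a vertex for each element, a vertex for each set, and an *incidence vertex* $(e,S)$ whenever $e\in S$. Its edges are as follows:

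- each $(e,S)$ is joined to $e$ and to $S$;
- each set $S$ is joined to $o_1$;
- each element $e$ is joined to $o_1,\dots,o_{d_e}$.

**(a)** Let $L$ consist of the cover and the roots. For each $e$, choose a set $S_e\ni e$ in the cover, and route $(e,S_e)$ directly to $S_e$. Route $e$ and its other $d_e-1$ incidence vertices, through $e$, to $d_e$ distinct roots. Route each set outside the cover directly to $o_1$.

These paths are edge-disjoint, and there is one from each vertex outside $L$ to $L$. Hence $\Gamma(C)\ge|C|$ for all $C\subseteq V\setminus L$.

**(b)** Form a family $\mathcal F$ by taking each set in $L$, the set $S$ for each $(e,S)\in L$, and one set containing $e$ for each element $e\in L$. Then $|\mathcal F|\le|L|$. Let $U$ be the set of elements that $\mathcal F$ leaves uncovered.

Let $C$ consist of $U$, the sets outside $\mathcal F$, and all incidence vertices of those sets. By construction $C$ avoids $L$. The edges leaving $C$ are:

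- one edge to $o_1$ for each set in $C$;
- one edge to $e$ for each $(e,S)\in C$ with $e\notin U$;
- $d_e$ edges to roots for each $e\in U$.

Each $e\in U$ has all $d_e$ of its incidence vertices in $C$. So $\Gamma(C)$ equals the number of set vertices and incidence vertices in $C$, which gives

$$\Gamma(C)=|C|-|U|\le2dN.$$

Sufficiency gives $|C|\le(1+\epsilon)\Gamma(C)$. Therefore $|U|\le\epsilon\Gamma(C)\le2\epsilon dN$. ∎

### D.2 Proof of Proposition 4.3

**Proof sketch.** A family of sets assigns a list of labels to each vertex of a Label Cover instance. In the no case, the lists meeting at a common vertex rarely agree, so they cover elements independently. Agreement only has to be excluded with probability $1-1/q$. This needs soundness polynomially small in $q$, which keeps the frequency polynomial in $q$.

**Full proof.** Apply Lemma A.3 with $\sigma=1/(4q^9)$. By taking disjoint copies, we may assume that $k:=|A|\ge k_0$.

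**Step 1 (construction).** An element is a tuple $(e_1,\dots,e_q,z)$. Here $e_i=(a_i,b)$ are edges with a common endpoint $b\in B$, repetitions being allowed, and $z$ is a map $\Sigma_B\to[q]$. There is one set for each $(a,x)\in A\times\Sigma_A$. It contains the element if, for some $i$,

$$a_i=a\quad\text{and}\quad z(\pi_{e_i}(x))=i.$$

For fixed $q$ the system has polynomial size, and every set is nonempty. Each element lies in at most $q|\Sigma_A|\le q^K$ sets, where $K=\lceil1+11\kappa\rceil$.

**Step 2 (yes case).** Suppose that the labels $(x_a)$ and $(y_b)$ satisfy all edges. Each element lies in the set $(a_i,x_{a_i})$ with $i=z(y_b)$. So the $k$ sets $(a,x_a)$ form a cover.

If some element lies in no set, we can therefore answer no immediately. Otherwise the system has frequency at most $q^K$.

**Step 3 (lists rarely agree).** Suppose that every labeling satisfies at most a $\sigma$ fraction of the edges. Fix a family of at most $\gamma k$ sets, and let $X_a$ be the list of labels $x$ for which $(a,x)$ is in the family.

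Draw an element uniformly. By biregularity, $b$ is uniform, the $e_i$ are independent uniform edges at $b$, and each $a_i$ is uniform in $A$. Hence $Z:=\sum_i|X_{a_i}|$ satisfies

$$\mathbb EZ\le q\gamma\le q^2,\qquad \Pr(Z>2q^3)\le\frac1{2q}.$$

For any fixed labeling $(x_a)$ and any $i\ne j$,

$$\Pr\bigl(\pi_{e_i}(x_{a_i})=\pi_{e_j}(x_{a_j})\bigr)\le\sigma.\tag{D.1}$$

Indeed, given $b$, the probability of agreement is at most the probability of the most frequent projected label. Assigning that label to each $b$ gives a labeling whose satisfied fraction is at least the left side of (D.1).

Now choose each $x_a$ independently and uniformly from $X_a$, and arbitrarily if $X_a$ is empty. Suppose that $Z\le2q^3$ and that $\pi_{e_i}(X_{a_i})$ meets $\pi_{e_j}(X_{a_j})$. If $a_i\ne a_j$, the chosen labels have equal projections with probability at least $1/(4q^6)$. If $a_i=a_j$, then $e_i=e_j$ and the projections are always equal. By (D.1), this situation has probability at most $4q^6\sigma$ for each pair $i<j$.

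Let $G$ be the event that the $q$ projected lists are pairwise disjoint. A union bound gives

$$\Pr(G)\ge1-\frac1{2q}-\frac{q^2}2\cdot4q^6\sigma=1-\frac1q.$$

**Step 4 (uncovered fraction).** Condition on edges for which $G$ holds. The element is uncovered exactly when $z(y)\ne i$ for every $i$ and every $y\in\pi_{e_i}(X_{a_i})$. These are at most $Z$ conditions on distinct coordinates of $z$, so they hold with probability at least $(1-1/q)^Z$.

We have $\mathbb E[Z\mid G]\le\gamma q^2/(q-1)$ and $\ln(1-1/q)\ge-1/(q-1)$. By Jensen's inequality, the uncovered fraction is at least

$$\Pr(G)\,(1-1/q)^{\mathbb E[Z\mid G]}\ge u(\gamma,q).\qquad∎$$

### D.3 Proof of Theorem 4.1

**(a)** Put

$$q=\lceil\ln(1/\epsilon)\rceil,\qquad d=q^K,\qquad\gamma=\ln(1/\epsilon)-K\ln q-8.$$

For small $\epsilon$ we have $2\le\gamma\le q$. Since $\gamma(2q-1)/(q-1)^2\le6$ and $1-1/q\ge e^{-1}$,

$$u(\gamma,q)\ge e^{-\gamma-7}=e\,\epsilon d>2\epsilon d.$$

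Apply Proposition 4.2 to the instances of Proposition 4.3 with $k\ge\gamma d$. In the yes case, a $(\gamma-1,\epsilon)$-approximation returns at most $(\gamma-1)(k+d)\le\gamma k$ points. In the no case, every $(1+\epsilon,0)$-sufficient set has more than $\gamma k$ points.

Such an algorithm would distinguish the two cases. Finally, $\gamma-1\ge\ln(1/\epsilon)-K_0\ln\ln(1/\epsilon)$ for suitable absolute constants $K_0$ and $\epsilon_0$.

**(b)** Take a set cover instance of size $M$, with optimum $k$ and frequency at most $d\le M$. Apply Proposition 4.2 to the union of $d$ disjoint copies. The graph has $n\le M^{O(1)}$ vertices, and $\mathrm{OPT}(1,0)\le dk+d\le2dk$.

An $(r,0)$-approximation yields a cover of all the copies by at most $2rdk$ sets. Some copy is then covered by at most $2rk$ sets. For $r=\kappa_0\ln n$ with $\kappa_0$ small enough, this contradicts Lemma A.4.

**(c)** Choose $\gamma$ with $r<\gamma<\ln(1+1/\epsilon)$. As $q\to\infty$, we have $u(\gamma,q)\to e^{-\gamma}>\epsilon/(1+\epsilon)$. Fix $q\ge\gamma$ so that $u=u(\gamma,q)$ satisfies

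$$\delta:=1-(1+\epsilon)(1-u)>0.$$

Take an instance of Proposition 4.3 with $r(k+1)\le\gamma k$, and let $s$ be its number of sets. Replicating all elements equally often preserves both cases. We may therefore assume that the number $N$ of elements satisfies $\delta N>(1+\epsilon)s+\gamma k$.

The hypergraph has a root $o$, a vertex for each set and a vertex for each element. Its hyperedges are $\{o,S\}$ for each set $S$, and $\{e\}\cup\{S:S\ni e\}$ for each element $e$. The function $\Gamma(C)$ counts the hyperedges that meet both $C$ and its complement.

In the yes case, label the cover and $o$. If $C$ avoids these vertices, then the hyperedge associated with each vertex of $C$ is cut. Hence $\mathrm{OPT}(1,0)\le k+1$, and an $(r,\epsilon)$-approximation returns at most $\gamma k$ points.

In the no case, let $|L|\le\gamma k$. Let $\mathcal F$ contain the sets in $L$, together with one set containing each element in $L$. Put $C=V\setminus(L\cup\mathcal F\cup\{o\})$. The hyperedge of any element left uncovered by $\mathcal F$ lies inside $C$. Therefore

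$$(1+\epsilon)\Gamma(C)\le(1+\epsilon)\bigl(s+(1-u)N\bigr)=(1+\epsilon)s+(1-\delta)N<N-\gamma k\le|C|.$$

Thus $L$ is not $(1+\epsilon,0)$-sufficient, and an $(r,\epsilon)$-approximation would distinguish the two cases. ∎
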